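# A product law for the number of traces in simultaneous shearlet–Gabor inpainting and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Levie and Kutyniok proved that one $\ell_1$ program, built from a universal shearlet frame and a Gabor frame, separates a straight edge from a texture while filling in a thin strip. We determine how many vertical traces of the image this program needs. We use their model with unit patch size at frequency $N=4^j$, where shearlets have length $1/L\asymp2^{-\alpha j}$, $0<\alpha<2$. The image is known on $m$ traces of width $1/N$ per unit length.

Consider textures with at most $L$ rows of frequencies and at most $k$ frequencies per row, where $kL\le N^{1-\epsilon}$. Up to factors $N^\epsilon$, and in the worst case over this class, inpainting the edge alone takes $L$ traces and inpainting the texture alone takes $k$. The simultaneous program takes $kL$, even with the best weight between its two norms. Inpainting first and separating afterwards needs only $k$. The lower bounds hold for every placement of the traces, and the upper bounds for random periodic placements. For the unweighted program under the original sparsity hypotheses, the threshold is $2^{\mu j}$ with $\mu=\max\{\alpha,\min\{1+\alpha/2,\,2-\alpha\}\}$, again up to factors $N^\epsilon$.

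## 1. Introduction

An incomplete image containing edges and oscillating patterns poses two problems. The missing values have to be restored, and the two kinds of content have to be told apart. Morphological component analysis [7] treats both at once, by minimizing a sum of two $\ell_1$ norms over all decompositions that fit the data.

The theory first developed for one task at a time. Donoho and Kutyniok [5] introduced joint concentration and cluster coherence to study separation, and Kutyniok [13] applied them to cartoon and texture. Inpainting across a strip was analyzed in [11, 9]. For the simultaneous problem, King and Murphy [12] gave an abstract guarantee. Do, Levie and Kutyniok [4] proved asymptotically perfect recovery of an edge and a sparse texture when one strip of width $o(2^{-(\alpha+\epsilon)j})$ is missing. Do [3] extended this to more components and to noise.

### 1.1 From one missing strip to few known traces

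In the recovery theorem of [4], almost the whole image is known. In seismic imaging, which motivates that model, one would like to record only a small fraction of the vertical traces [10]. We ask how far the theorem can be pushed in this direction.

Earlier work suggests that simultaneity should cost little. For randomly oriented components, McCoy and Tropp [14] showed that convex demixing needs the *sum* of the individual numbers of measurements. With success understood as small cluster coherence, [3, Remark 3.8] observes that the simultaneous task is possible exactly when separation and the two inpainting tasks are.

For the actual shearlet–Gabor program with trace data, the numbers instead *multiply*. The mechanism is as follows. Put $Q=\sqrt{N/L}$ and give the Gabor norm the weight $\lambda$. An edge of unit amplitude costs about $1/Q$ in shearlets and at most about $\lambda$ in Gabor atoms, so separation forces $\lambda\gtrsim1/Q$. Now take a periodic pattern of unit amplitude whose motif has width $1/k$ and height $1/L$. It costs about $\lambda$ in Gabor atoms. Each motif meets about $m/k$ traces, and on each of them an upright shearlet of cost $1/(QL)$ can imitate it. Recovery therefore requires $m/(kQL)\gtrsim\lambda\gtrsim1/Q$, that is, $m\gtrsim kL$.

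Concentrated periodic patterns are the classical extremal examples for uncertainty principles [6]. A different inefficiency of sums of norms, concerning one signal with several structures, was found in [15]. Our upper bounds use reweighting by the sampling density, as in [2], and the restricted isometry property of random Fourier samples [17, 8]. The role of sparsity per row in line sampling appears in [1].

### 1.2 Contributions

- For random traces and sufficiently sparse textures, we prove recovery with the rapidly decaying error of [4], while the known fraction of the image may tend to zero (Theorem 6.1).
- For every placement of too few traces, we construct an image on which every minimizer has relative error bounded below (Theorem 6.2).
- These bounds give the product law, and a polynomial advantage of sequential over simultaneous recovery for the straight edge (Theorem 6.3).
- They also give the sharp exponent for the program and the sparsity hypotheses of [4], at unit patch size (Corollary 6.4).

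## 2. The weighted separation–inpainting program

For a Parseval frame $\Psi=\{\psi_\eta\}$ of $L^2(\mathbb R^2)$ and an index set $\Lambda$, write
$$\|u\|_\Psi=\sum_\eta|\langle u,\psi_\eta\rangle|,\qquad \|u\|_{\Psi,\Lambda}=\sum_{\eta\in\Lambda}|\langle u,\psi_\eta\rangle|.$$
Then $\|u\|_2\le\|u\|_\Psi$. Let $G$ be a second Parseval frame. An image $f=\mathcal C+\mathcal T$, with $\|\mathcal C\|_\Psi$ and $\|\mathcal T\|_G$ finite, is observed on a set $\Omega$.

> **Algorithm (Inp-Sep$_\lambda$).** Given $f|_\Omega$ and $\lambda>0$, return a minimizer $(\mathcal C^\star,\mathcal T^\star)$ of
> $$J_\lambda(u,v)=\|u\|_\Psi+\lambda\|v\|_G\qquad\text{subject to }u+v=f\text{ on }\Omega.$$

Minimizers exist by coercivity and weak lower semicontinuity. The algorithm of [4] is the case $\lambda=1$.

Forcing $v=0$ or $u=0$ gives the one-frame inpainting programs (Inp$_\Psi$) and (Inp$_G$). The *sequential method* applies (Inp$_G$) to $f|_\Omega$, and then applies (Inp-Sep$_\lambda$) with $\Omega=\mathbb R^2$ to the result.

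## 3. General criteria for recovery and failure

The first lemma is the joint concentration argument of [5, 12, 4], with a weight.

**Lemma 3.1.** *Suppose that*
$$\|u\|_{\Psi,\Lambda_1}+\lambda\|v\|_{G,\Lambda_2}\le\tfrac14J_\lambda(u,v)\qquad\text{whenever }u=v\text{ on }\Omega. \tag{1}$$
*Then every minimizer satisfies*
$$J_\lambda(\mathcal C^\star-\mathcal C,\mathcal T^\star-\mathcal T)\le4\big(\|\mathcal C\|_{\Psi,\Lambda_1^c}+\lambda\|\mathcal T\|_{G,\Lambda_2^c}\big).$$

*Proof.* Let $z$ and $h$ be the concatenated weighted coefficients of the true pair and of the error, and let $\Lambda=\Lambda_1\sqcup\Lambda_2$. Minimality gives
$$\|z\|_1\ge\|z+h\|_1\ge\|z\|_1-2\|z_{\Lambda^c}\|_1+\|h\|_1-2\|h_\Lambda\|_1 .$$
By (1), applied to $u=\mathcal C^\star-\mathcal C$ and $v=\mathcal T-\mathcal T^\star$, we have $\|h_\Lambda\|_1\le\frac14\|h\|_1$. ∎

The second lemma turns a cheap imitation of one component into an $L^2$ error, whatever the other component is.

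**Lemma 3.2.** *Let $\Lambda$ be a finite nonempty index set.*

(a) *Suppose that $\|\mathcal C\|_{\Psi,\Lambda^c}\le\frac18\|\mathcal C\|_\Psi$, and that some pair with $u+v=\mathcal C$ on $\Omega$ has $J_\lambda(u,v)\le\frac12\|\mathcal C\|_\Psi$. Then every minimizer satisfies $\|\mathcal C^\star-\mathcal C\|_2\ge\|\mathcal C\|_\Psi/(8\sqrt{|\Lambda|})$.*

(b) *Suppose that $\|\mathcal T\|_{G,\Lambda^c}\le\frac18\|\mathcal T\|_G$, and that some pair with $u+v=\mathcal T$ on $\Omega$ has $J_\lambda(u,v)\le\frac\lambda2\|\mathcal T\|_G$. Then every minimizer satisfies $\|\mathcal T^\star-\mathcal T\|_2\ge\|\mathcal T\|_G/(8\sqrt{|\Lambda|})$.*

*Proof.* For (a), let $z$ and $h$ be the $\Psi$-coefficients of $\mathcal C$ and $\mathcal C^\star-\mathcal C$. The pair $(\mathcal C^\star-\mathcal C+u,\mathcal T^\star+v)$ is feasible, so
$$\tfrac12\|z\|_1\ge\|z+h\|_1-\|h\|_1\ge\|z_\Lambda\|_1-\|z_{\Lambda^c}\|_1-2\|h_\Lambda\|_1\ge\tfrac34\|z\|_1-2\sqrt{|\Lambda|}\,\|h\|_2 .$$
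By Parseval, $\|h\|_2=\|\mathcal C^\star-\mathcal C\|_2$. Part (b) is symmetric. ∎

Both proofs also apply to the one-frame programs, with the absent variable set to zero.

## 4. Models of texture, cartoon and known part

Fix $\alpha\in(0,2)$ and the scaling sequence $(\alpha_j)$ of [4], for which $\alpha_jj=\alpha j+O(1)$ is an integer. At scale $j$ put
$$N=4^j,\qquad L=2^{\alpha_jj}\asymp N^{\alpha/2},\qquad Q=\sqrt{N/L}.$$
Primed letters denote the same quantities at a scale $j'$.

Unless stated otherwise, $j$ is sufficiently large. Implied constants may depend on $\alpha$, on fixed exponents such as $\epsilon$, and on the fixed windows. The symbol $O(N^{-\infty})$ means $O(N^{-M})$ for every $M$. We write $e(t)=e^{2\pi\mathrm it}$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|t\|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$. The Schwartz space is $\mathcal S$.

Both components are filtered with the smooth corona window $W$ of [9, 4]. It is supported in $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$ and equals $1$ on $\{\frac18\le|\xi|_\infty\le\frac14\}$. It satisfies $W(\xi)=W(0,\xi_2)$ for $|\xi_1|\le\frac1{16}$.

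### 4.1 Texture

Let $\hat g$ be smooth and supported in $[-1,1]^2$, with $\sum_{n\in\mathbb Z^2}|\hat g(\xi+n)|^2=1$. A *texture* with index set $I\subset\mathbb Z^2$ is defined by
$$\widehat{\mathcal T}(\xi)=W(\xi/N)\sum_{n\in I}d_n\,\hat g(\xi-n),\qquad d_n\in\mathbb C .$$
This is the model of [4] with $s_j=1$. We assume $I\subset\operatorname{supp}W(\cdot/N)+[-1,1]^2$, since other indices contribute nothing. Put $I^\pm=I+\{-1,0,1\}^2$.

A *row* is a set $\mathbb Z\times\{b\}$. Let $k(I)$ be the largest number of points of $I$ in one row, and let
$$K(I)=\sum_{n\in I}\min\{1,L/|n_2|\}\le|I|,$$
where terms with $n_2=0$ count as $1$. The class $\mathfrak T(k,r)$ consists of the textures whose index set meets at most $r$ rows and has $k(I)\le k$.

### 4.2 Cartoon

Fix $0\ne w\in C_c^\infty(\mathbb R)$. The *cartoon* is the filtered horizontal step
$$\widehat{\mathcal C}(\xi)=W(\xi/N)\,\hat w(\xi_1)\,\frac{\mathrm i\,\vartheta(\xi_2)}{2\pi\xi_2}.$$
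Here $\vartheta$ is smooth, vanishes near $0$, and equals $1$ outside a bounded interval.

In [4], $\vartheta$ is a sharp cutoff. That makes $\widehat{\mathcal C}$ discontinuous, and then the coefficients of $\mathcal C$ are not summable in either frame below. Smoothing the cutoff changes $\mathcal C$ by $O(N^{-\infty})$ in $L^2$.

### 4.3 The known part

For an integer $1\le m\le N$, an *$m$-trace mask* is a set
$$\Omega=\{x\in\mathbb R^2:\operatorname{dist}(x_1,Z)\le1/(2N)\},$$
where $Z\subset\mathbb R$ has at most $m$ points in each interval $[q,q+1)$, $q\in\mathbb Z$. The known fraction of the image is thus at most $m/N$.

The *random mask* has $Z=\{\tau_1,\dots,\tau_m\}+\mathbb Z$, with the $\tau_\nu$ independent and uniform on $[0,1)$.

## 5. The two sparsifying frames

### 5.1 Gabor frame

Let $g_a=\frac12g(\cdot-a/2)$ and $g_{a,n}(x)=g_a(x)e(n\cdot x)$ for $a,n\in\mathbb Z^2$. The factor $\frac12$ makes $G=\{g_{a,n}\}$ a Parseval frame. The frame expansion and integration by parts give
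$$\|v\|_\infty\lesssim\|v\|_G,\qquad|\langle v,g_{a,n}\rangle|\lesssim\langle a\rangle^{-4}\max_{|\beta|\le4}\ \sup_{n+[-1,1]^2}|\partial^\beta\hat v|. \tag{2}$$
The Gabor coefficients of a texture vanish outside $\mathbb Z^2\times I^\pm$.

### 5.2 Universal shearlet frame

Let $\Psi$ be the smooth Parseval frame of universal shearlets [9, Section 3]; see also [4, Sections 5.2 and 8.1]. We use the following description.

The elements are grouped by scale $j'\ge-1$, cone and shear $l$. We call such a group, and also its frequency support, a *wedge*. The wedges of scale $j'\ge0$ have union $\operatorname{supp}W(\cdot/N')$. The coarse wedge $j'=-1$ lies in $[-\frac18,\frac18]^2$, and for it we set $N'=L'=1$.

Vertical and horizontal wedges have the respective matrices
$$A=\begin{pmatrix}L'&0\\ lL'&N'\end{pmatrix},\qquad A=\begin{pmatrix}N'&lL'\\0&L'\end{pmatrix},\qquad|l|<N'/L'.$$
On a vertical wedge, $|\xi_1/\xi_2-lL'/N'|\le L'/N'$. On a horizontal wedge the coordinates are interchanged. The two boundary wedges of each scale have twice the second matrix, with $|l|=N'/L'$. For $j'\le0$ the matrix is the identity.

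The elements of a wedge are
$$\psi_\eta(x)=(\det A)^{1/2}\,\psi^\circ(A(x-x_\eta)),\qquad x_\eta\in A^{-1}\mathbb Z^2, \tag{3}$$
and
$$\det A\asymp N'L',\qquad\|A\|\lesssim N',\qquad\|A^{-1}\|\lesssim1/L'. \tag{4}$$
The generator $\psi^\circ$ depends on the wedge. Its Fourier transform is supported in a fixed compact set, and each of its derivatives is bounded uniformly over all wedges. This follows by substituting $\xi=A^T\zeta$ in the defining formulas.

Finally,
$$\text{at most }O(1+B/L')\text{ wedges of scale }j'\text{ meet }\{|\xi_2|\le B\}. \tag{5}$$
For $B\ge N'/16$ this bounds the total number of wedges. For smaller $B$, no vertical wedge qualifies, and on a horizontal wedge $|\xi_2|\ge(|l|-1)L'/16$.

## 6. Trace thresholds for cartoon and texture

A method *succeeds* if every output is within $O(N^{-\infty})$ of each true component in $L^2$. Since $\|\mathcal C\|_2\asymp N^{-1/2}$, this gives the rapidly decaying relative error of [4]. A method *fails* if every output has relative $L^2$ error at least $c$ in some component. Here $c>0$ denotes small constants depending only on $\alpha$ and the windows. *With high probability* means with probability $1-O(N^{-\infty})$.

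### 6.1 Upper and lower bounds

**Theorem 6.1.** *Let $0<\epsilon<1$ and let $\Omega$ be the random mask. With high probability, (Inp-Sep$_\lambda$) succeeds on $\mathcal C+\mathcal T$ for all weights $\lambda$ and all textures $\mathcal T$ satisfying*
$$\lambda Q\ge N^\epsilon,\qquad\lambda Q|I|\le N^{1-\epsilon},\qquad m\ge N^\epsilon\big(L+k(I)+\lambda QK(I)\big). \tag{6}$$

**Theorem 6.2.** *Let $\Omega$ be any $m$-trace mask, and let $1\le k\le N/32$ and $1\le r\le L$ be integers.*

(a) *If $\lambda Q\le c$ or $m\le cL$, then for every texture, every minimizer of (Inp-Sep$_\lambda$) satisfies $\|\mathcal C^\star-\mathcal C\|_2\ge c\|\mathcal C\|_2$.*

(b) *There is a nonzero texture in $\mathfrak T(k,r)$, independent of $\lambda$, with the following property. If $\mathcal T$ is any nonzero multiple of it and $m\le c\lambda Qkr$, then every minimizer satisfies $\|\mathcal T^\star-\mathcal T\|_2\ge c\|\mathcal T\|_2$.*

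The multiple in (b) can be chosen so that $\|\mathcal T\|_2=\|\mathcal C\|_2$. Thus balancing the energies as in [4] does not prevent failure.

### 6.2 The product law

Our main result compares four procedures on the same class of inputs.

**Theorem 6.3.** *Let $0<\epsilon<1$, let $1\le k\le N^{1-\epsilon}/L$ be an integer, and put $\lambda_0=N^{\epsilon/3}/Q$. Let $\mathcal T$ range over $\mathfrak T(k,L)$. With complete data, (Inp-Sep$_{\lambda_0}$) succeeds on every $\mathcal C+\mathcal T$. With trace data, the following holds.*

| Method | Input | Succeeds if | Fails if |
|---|---|---|---|
| (Inp$_\Psi$) | $\mathcal C$ | $m\ge N^\epsilon L$ | $m\le cL$ |
| (Inp$_G$) | $\mathcal T$ | $m\ge N^\epsilon k$ | $m\le ck$ |
| (Inp-Sep$_\lambda$) | $\mathcal C+\mathcal T$ | $m\ge N^\epsilon kL$ and $\lambda=\lambda_0$ | $m\le ckL$, any $\lambda>0$ |
| Sequential, weight $\lambda_0$ | $\mathcal C+\mathcal T$ | $m\ge N^\epsilon k$ | no claim |

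*Success holds for the random mask, with high probability, for all inputs at once. Failure holds for every $m$-trace mask, on some input. In the third row, one image defeats all weights.*

For example, take $\alpha=1$ and $k=\lfloor N^{1/2-\epsilon}\rfloor$ with $\epsilon$ small. Then about $N^{1/2+\epsilon}$ random traces suffice for either component alone and for the sequential method. The simultaneous program needs a constant times $N^{1-\epsilon}$ traces, while $N$ traces can cover the entire image.

### 6.3 The original hypotheses

For $s_j=1$ and $0<\epsilon<(2-\alpha)/3$, the sparsity hypotheses of [4, Section 6.3] take the form
$$|I^\pm|\le L,\qquad|I\cap(\omega+[-1,1]^2)|\le N^{-\epsilon/4}Q\quad\text{for every wedge }\omega\text{ of scale }j. \tag{7}$$

**Corollary 6.4.** *Let $0<\epsilon<(2-\alpha)/3$, and put*
$$\mu=\begin{cases}1+\alpha/2,&0<\alpha\le2/3,\\2-\alpha,&2/3\le\alpha\le1,\\\alpha,&1\le\alpha<2.\end{cases}$$
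*If $m\ge N^\epsilon2^{\mu j}$, then for the random mask, with high probability, (Inp-Sep$_1$) succeeds for all textures satisfying (7). If $m\le N^{-\epsilon}2^{\mu j}$, then for every $m$-trace mask it fails for some texture satisfying (7) and $\|\mathcal T\|_2=\|\mathcal C\|_2$.*

The admissible gap width in [4] grows as $\alpha$ decreases. The trace exponent $\mu$ behaves differently: on $(0,2)$ it attains its minimum only at the parabolic scaling $\alpha=1$.

The proofs are given in Section 10.

## 7. Extensions and open directions

1. **Other ways of combining the norms.** The failure for $m\le ckL$ extends to every objective that is strictly increasing in each of $\|u\|_\Psi$ and $\|v\|_G$. Indeed, the pairs of numbers that dominate these two norms for some feasible $(u,v)$ form a convex set. A minimizer gives a boundary point, where there is a supporting line with nonnegative normal. So the minimizer either solves some (Inp-Sep$_\lambda$) or minimizes one norm alone. In the latter case one component is zero, because $(f,0)$ and $(0,f)$ are feasible.

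2. **Other weights and typical textures.** The lower bound is a worst-case statement for the standard $\ell_1$ norms of the two frames. It does not cover direction-dependent weights or textures with random phases.

3. **Curved edges.** Our proof for the sequential method uses that the straight horizontal edge has few significant frequencies per row. We do not treat curved edges or varying patch sizes.

Section 8 estimates the costs of the two components and of their imitations. Section 9 proves the concentration estimates for random traces.

## 8. Costs of cartoon and texture

Fix $\chi_0\in C_c^\infty(-1,1)$ with $\sum_{p\in\mathbb Z}\chi_0(\cdot-p)=1$. Given an $m$-trace mask, put
$$\mathcal P=\{p\in\mathbb Z:\operatorname{dist}(p,NZ)\le2\},\qquad\chi(x)=\sum_{p\in\mathcal P}\chi_0(Nx_1-p).$$
Then
$$\chi=1\text{ on }\Omega,\qquad\sum_{p\in\mathcal P}\langle p/N\rangle^{-2}\lesssim m. \tag{8}$$

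### 8.1 Bumps on one trace

**Lemma 8.1.** *Let $j\ge0$, $L\le B\le N$ and $z\in\mathbb R^2$, and let $\varphi$ range over a bounded subset of $\mathcal S(\mathbb R^2)$. Then $u(x)=\varphi(N(x_1-z_1),B(x_2-z_2))$ satisfies*
$$\|u\|_\Psi\lesssim Q/N=1/(QL).$$

*Proof.* A smooth partition in frequency gives $\varphi=\sum_{i\ge0}\varphi_i$, with $\operatorname{supp}\hat\varphi_i\subset[-4^i,4^i]^2$ and $\|\varphi_i\|_{L^1}\lesssim4^{-3i}$. The corresponding piece $u_i$ has $\|u_i\|_{L^1}\lesssim4^{-3i}/(NB)$. Its spectrum lies in $\{|\xi|_\infty\le4^iN,\ |\xi_2|\le4^iB\}$.

Only scales $j'\le j+i+2$ meet this set. For these, $L'\lesssim4^iB$, so by (5) only $O(4^iB/L')$ wedges of scale $j'$ matter. Within one wedge, (3) gives $\sum_\eta|\psi_\eta(x)|\lesssim\sqrt{N'L'}$. Hence
$$\|u_i\|_\Psi\lesssim\sum_{j'\le j+i+2}\frac{4^iB}{L'}\sqrt{N'L'}\,\frac{4^{-3i}}{NB}=\frac{4^{-2i}}N\sum_{j'\le j+i+2}Q'\lesssim4^{-i}\frac QN,$$
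because $Q'\asymp2^{(1-\alpha/2)j'}$. Summing over $i$ finishes the proof. ∎

The case $j=0$ shows that $\|\cdot\|_\Psi$ is bounded on bounded subsets of $\mathcal S$. By (2), so is $\|\cdot\|_G$.

### 8.2 Cartoon

Call a shearlet *flat* if it lies in a vertical wedge with $|j'-j|\le1$ and $|l|\le1$. The centers in such a wedge form the lattice $L'^{-1}\mathbb Z\times N'^{-1}\mathbb Z$. By (3), for every $M$,
$$|\psi_\eta(x)|\lesssim\sqrt{NL}\,\langle L(x_1-x_{\eta,1})\rangle^{-M}\langle N(x_2-x_{\eta,2})\rangle^{-M}. \tag{9}$$
For $R\ge1$, let $\Lambda(R)$ index the flat shearlets with $|x_{\eta,1}|\le R$ and $|Nx_{\eta,2}|\le R$. Then $|\Lambda(R)|\lesssim R^2L$.

**Lemma 8.2.** *Fix $0<\delta<\alpha/2$.*

(a) *We have $\mathcal C=\mathcal C^\flat+\mathcal R$, where $\|\mathcal R\|_\Psi+\|\mathcal R\|_G=O(N^{-\infty})$ and the spectrum of $\mathcal C^\flat$ lies in $\{|\xi_1|\le N^\delta,\ N/16\le|\xi_2|\le N/2\}$.*

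(b) *$\|\mathcal C\|_2\asymp N^{-1/2}$, $\|\mathcal C\|_G\lesssim1$ and $\|\mathcal C\|_\Psi\asymp1/Q$.*

(c) *$\|\mathcal C\|_{\Psi,\Lambda(R)^c}\lesssim R^{-M}/Q+N^{-M}$ for every $M$.*

(d) *For every $m$-trace mask, some $u$ equal to $\mathcal C$ on $\Omega$ has $\|u\|_\Psi\lesssim m/(QL)$.*

*Proof.* Define $\theta\in\mathcal S(\mathbb R)$ by $\hat\theta(t)=\mathrm iW(0,t)/(2\pi t)$. Let $\widehat{w^\flat}=\hat w\,\chi_1(\cdot/N^\delta)$, where $\chi_1\in C_c^\infty(-1,1)$ equals $1$ near $0$. Then $w^\flat\to w$ in $\mathcal S$. Put
$$\mathcal C^\flat(x)=w^\flat(x_1)\,\theta(Nx_2).$$
By the properties of $W$, the transform of $\mathcal R=\mathcal C-\mathcal C^\flat$ vanishes unless $|\xi_1|\gtrsim N^\delta$ and $|\xi_2|\le N/2$. The decay of $\hat w$ then makes every Schwartz seminorm of $\mathcal R$ of size $O(N^{-\infty})$. This proves (a).

The product form gives $\|\mathcal C^\flat\|_2\asymp N^{-1/2}$. By (2),
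$$|\langle\mathcal C^\flat,g_{a,n}\rangle|\lesssim N^{-1}\langle a\rangle^{-4}\langle n_1\rangle^{-2}\,\mathbb 1_{\{|n_2|\le N\}},$$
so $\|\mathcal C\|_G\lesssim1$.

Since $N^\delta=o(L)$, only flat shearlets meet the spectrum of $\mathcal C^\flat$. For these, (9) gives
$$|\langle\mathcal C^\flat,\psi_\eta\rangle|\lesssim(NL)^{-1/2}\langle x_{\eta,1}\rangle^{-M}\langle Nx_{\eta,2}\rangle^{-M}$$
for every $M$. Summation yields (c) and $\|\mathcal C\|_\Psi\lesssim1/Q$. Conversely,
$$\|\mathcal C\|_\Psi\ge\frac{\|\mathcal C\|_2^2}{\sup_\eta|\langle\mathcal C,\psi_\eta\rangle|}\gtrsim\frac{\sqrt{NL}}N=\frac1Q.$$

For (d), take $u=\chi\mathcal C^\flat+\mathcal R$. Each term $\chi_0(Nx_1-p)\mathcal C^\flat$ is $\langle p/N\rangle^{-2}$ times a bump as in Lemma 8.1, with $B=N$. Now apply (8). ∎

### 8.3 An extremal texture

For an integer $k\ge1$, put $\ell=\lceil k/2\rceil$ and
$$F_k(t)=\Big|\frac1\ell\sum_{n=0}^{\ell-1}e(nt)\Big|^2.$$
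This Fejér kernel has at most $k$ nonzero Fourier coefficients. They are positive, are at most $2/k$, and sum to $F_k(0)=1$. Summation by parts in each of the two factors gives
$$|F_k^{(\beta)}(t)|\lesssim k^\beta\langle k\|t\|_{\mathbb T}\rangle^{-2},\qquad\beta=0,1,2,\dots \tag{10}$$
For $k\le N/32$, $r\le L$ and $t\in[0,1]$, define
$$\mathcal T_t(x)=g(x)\,e(3Nx_1/16)\,F_k(x_1-t)\,F_r(x_2).$$
We have $W(\cdot/N)=1$ on the spectrum of this function, so $\mathcal T_t\in\mathfrak T(k,r)$.

**Lemma 8.3.**

(a) *$\|\mathcal T_t\|_2\lesssim(kr)^{-1/2}$ and $\|\mathcal T_t\|_G\asymp1$. Some set $\Lambda$ of $O(kr)$ indices satisfies $\|\mathcal T_t\|_{G,\Lambda^c}\le\frac18\|\mathcal T_t\|_G$.*

(b) *For every $m$-trace mask there is a $t$ such that*
$$\|\chi\mathcal T_t\|_\Psi\lesssim\frac m{Qkr},\qquad\|\chi\mathcal T_t\|_G\lesssim\frac mk .$$

*Proof.* (a) Let $I$ be the index set of $\mathcal T_t$, so $|I^\pm|\le9kr$. By (2),
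$$|\langle\mathcal T_t,g_{a,n}\rangle|\lesssim(kr)^{-1}\langle a\rangle^{-4}\,\mathbb 1_{I^\pm}(n).$$
This gives both upper bounds.

The function $\hat g$ vanishes on $\mathbb Z^2\setminus\{0\}$, and hence $|\hat g(0)|=1$. Poisson summation gives $|\sum_{q\in\mathbb Z^2}g(x+q)|=1$ for every $x$. Since $g$ decays rapidly, $|g|\gtrsim1$ at some point of $(t,0)+\mathbb Z^2$. On that set $|\mathcal T_t|=|g|$, so $\|\mathcal T_t\|_G\gtrsim1$ by (2). We can therefore take $\Lambda=\{|a|\le R_0\}\times I^\pm$ with a large constant $R_0$.

(b) Put $\pi_p=\langle p/N\rangle^{-2}\langle k\|p/N-t\|_{\mathbb T}\rangle^{-2}$. By (8), the average of $\sum_{p\in\mathcal P}\pi_p$ over $t\in[0,1]$ is $O(m/k)$. Fix $t$ for which the sum is $O(m/k)$. Also put $\pi'_q=\langle q/L\rangle^{-2}\langle r\|q/L\|_{\mathbb T}\rangle^{-2}$. Since $r\le L$, we have $\sum_{q\in\mathbb Z}\pi'_q\lesssim L/r$.

By (10), and because $k\le N$ and $r\le L$,
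$$\chi_0(Nx_1-p)\,\chi_0(Lx_2-q)\,\mathcal T_t(x)=\pi_p\pi'_q\,\varphi_{p,q}(Nx_1-p,Lx_2-q),$$
with $\varphi_{p,q}$ in a fixed bounded subset of $\mathcal S$. Lemma 8.1 with $B=L$ gives
$$\|\chi\mathcal T_t\|_\Psi\lesssim\frac mk\cdot\frac Lr\cdot\frac1{QL}=\frac m{Qkr}.$$

Similarly,
$$\chi_0(Nx_1-p)\,g(x)\,F_k(x_1-t)=\pi_p\langle p/N\rangle^{-4}\varphi_p(Nx_1-p,x_2),$$
with $\varphi_p$ bounded in $\mathcal S$. The transform of $\varphi_p(Nx_1-p,x_2)$ is $N^{-1}\hat\varphi_p(\xi_1/N,\xi_2)e(-p\xi_1/N)$. By (2), the displayed function therefore has Gabor norm $O(\pi_p)$.

Multiplication by $e(3Nx_1/16)F_r(x_2)$ is a convex combination of integer modulations, so it does not increase the Gabor norm. Summing over $p\in\mathcal P$ proves the second bound. ∎

## 9. Concentration estimates for random traces

In this section $\Omega$ is the random mask and $0<\epsilon<1$. The functions $u$ and $v$ have finite norms $\|u\|_\Psi$ and $\|v\|_G$.

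### 9.1 The cartoon cluster

**Proposition 9.1.** *Let $m\ge N^\epsilon L$ and $R=N^{\epsilon/10}$. With high probability, all pairs with $u=v$ on $\Omega$ satisfy*
$$\|u\|_{\Psi,\Lambda(R)}\lesssim N^{-\epsilon/10}\|u\|_\Psi+N^{\epsilon/5}Q^{-1}\|v\|_G .$$

*Proof.* Let $\sigma_\tau(x)=N\,\mathbb 1_{\{\|x_1-\tau\|_{\mathbb T}\le1/(2N)\}}$ and $\sigma=\frac1m\sum_\nu\sigma_{\tau_\nu}$. For uniform $\tau$ we have $\mathbb E\sigma_\tau=1$ and $\mathbb E\sigma_\tau^2=N$. Since $\sigma u=\sigma v$,
$$\langle u,\psi_\eta\rangle=\langle u,(1-\sigma)\psi_\eta\rangle+\langle v,\sigma\psi_\eta\rangle. \tag{11}$$

By (9), $\sum_{\eta\in\Lambda(R)}|\psi_\eta(x)|\lesssim\sqrt{NL}\langle x_1/R\rangle^{-2}\langle Nx_2/R\rangle^{-2}$. Moreover, $\sigma$ has integral $1$ over each period in $x_1$. With (2), this gives
$$\sum_{\eta\in\Lambda(R)}|\langle v,\sigma\psi_\eta\rangle|\lesssim R^2Q^{-1}\|v\|_G .$$
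Expanding $u$ in $\Psi$ in the first term of (11), we see that it remains to prove
$$\sup_{\eta'}\sum_{\eta\in\Lambda(R)}|H_{\eta,\eta'}|\lesssim N^{-\epsilon/10},\qquad H_{\eta,\eta'}=\langle(\sigma-1)\psi_\eta,\psi_{\eta'}\rangle. \tag{12}$$

*Size of the entries.* Fix $\eta\in\Lambda(R)$ and put $X_{\eta'}=\langle\sigma_\tau\psi_\eta,\psi_{\eta'}\rangle$. The $n$th Fourier coefficient of $\sigma_\tau$ has modulus at most $\min\{1,N/|n|\}$. The function $\hat\psi_\eta$ is $O((NL)^{-1/2})$, and it is supported where $|\xi_1|\lesssim L$ and $N/64\le|\xi_2|\le2N$. Hence
$$|\widehat{\sigma_\tau\psi_\eta}(\xi)|\lesssim Q^{-1}\min\{1,N/|\xi|\}.$$
If $\eta'$ has scale $j'$, then $\|\hat\psi_{\eta'}\|_{L^1}\lesssim\sqrt{N'L'}$. Therefore
$$|X_{\eta'}|\lesssim Q^{-1}\min\{1,N/N'\}\sqrt{N'L'}\lesssim L .$$
Also $\mathbb E|X_{\eta'}|\le\int|\psi_\eta\psi_{\eta'}|\le1$. So $y_{\eta'}=\mathbb E|X_{\eta'}|^2$ satisfies
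$$y_{\eta'}\lesssim L,\qquad\sum_{\eta'}y_{\eta'}=\mathbb E\|\sigma_\tau\psi_\eta\|_2^2\le N .$$

Rosenthal's inequality [16] states that for $q\ge2$ and independent copies $Y_1,\dots,Y_m$ of a centered variable $Y$,
$$\mathbb E\Big|\sum_\nu Y_\nu\Big|^q\le C_q\Big((m\,\mathbb E|Y|^2)^{q/2}+m\,\mathbb E|Y|^q\Big).$$
The entry $H_{\eta,\eta'}$ is an average of $m$ independent copies of $X_{\eta'}-\mathbb EX_{\eta'}$. Thus
$$\mathbb E|H_{\eta,\eta'}|^q\lesssim\Big(\frac{y_{\eta'}}m\Big)^{q/2}+\Big(\frac Lm\Big)^{q-2}\frac{y_{\eta'}}m\lesssim N^{-\epsilon q/2}\,y_{\eta'} .$$
Sum over all $\eta'$ and over the $O(N^2)$ indices $\eta\in\Lambda(R)$. By Markov's inequality, all entries are at most $N^{-\epsilon/3}$ in modulus, except with probability $O(N^{3-\epsilon q/6})$. Here $q$ is arbitrary.

*Locality.* If $j'\le j-3$, then $H_{\eta,\eta'}=0$, because multiplication by $\sigma$ does not enlarge the range of $\xi_2$ in the spectrum. Otherwise, by (3) and (4), both shearlets have $L^2$ norm $O(N^{-\infty})$ outside the discs of radius $R/L$ about their centers. Since $|\sigma-1|\le N$, we get $H_{\eta,\eta'}=O(N^{-\infty})$ unless $|x_\eta-x_{\eta'}|\le2R/L$.

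For each $\eta'$, only $O(R^2)$ indices in $\Lambda(R)$ are that close. The sum in (12) is therefore $O(R^2N^{-\epsilon/3})=O(N^{-2\epsilon/15})$. ∎

### 9.2 Shearlets seen on the traces

We first extract from each trace a local measurement that suppresses very coarse and very fine scales. Choose $\kappa\in C_c^\infty((-\frac12,\frac12)^2)$ with
$$\hat\kappa(0)=0,\qquad|\hat\kappa(\xi)|\ge1\quad\text{for }\tfrac1{32}\le|\xi|_\infty\le1 .$$
A large multiple of the Laplacian of a narrow nonnegative bump will do. Let $D$ be convolution with $N^2\kappa(N\cdot)$. For $a\in\mathbb Z^2$ and $b\in\mathbb Z$, define
$$U_{a,b}u(t)=\sum_{n\in\mathbb Z\times\{b\}}\hat\kappa(n/N)\langle u,g_{a,n}\rangle e(n_1t)=\sum_{q\in\mathbb Z}\int_{\mathbb R}D(u\bar g_a)(t+q,x_2)\,e(-bx_2)\,dx_2 . \tag{13}$$
The two expressions are continuous periodic functions with the same Fourier coefficients, so they agree. The first shows that $u\mapsto U_{a,b}u(t)$ is bounded on $L^2$. The second shows that $U_{a,b}u(\tau_\nu)$ depends only on $u|_\Omega$.

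For a function $P$ on $[0,1)$, write $\operatorname{Av}P=\frac1m\sum_\nu P(\tau_\nu)$.

**Lemma 9.2.** *With high probability, for all $b\in\mathbb Z$ and all $u$,*
$$\sum_a\operatorname{Av}|U_{a,b}u|\lesssim Q\log N\,\Big(\frac1N+\frac{\min\{1,L/|b|\}}m\Big)\|u\|_\Psi .$$

*Proof.* Each interval $[i/m,(i+1)/m)$ contains at most $\log N$ of the $\tau_\nu$, except with total probability at most $m/\lfloor\log N\rfloor!=O(N^{-\infty})$. On this event,
$$\text{an interval of length }\ell\text{ contains at most }(m\ell+2)\log N\text{ of the points }\tau_\nu+q. \tag{14}$$

By the frame expansion, it suffices to prove the bound for $u=\psi_\eta$, with $\|u\|_\Psi$ replaced by $1$. Let $j'$ and $A$ be the scale and the matrix of $\psi_\eta$. Put
$$\rho=N'/N,\qquad\rho_*=\min\{\rho,1/\rho\},\qquad V=\det A,\qquad B=|A(0,1)^T|.$$

*The effect of $D$.* The spectrum of $\psi_\eta\bar g_a$ lies in $\{|\xi|_\infty\le2N'\}$. If $j'\ge j$, it also lies in $\{|\xi|_\infty\ge N'/32\}$. Choose a cutoff $\beta\in C_c^\infty(\mathbb R^2)$ such that $\beta(\cdot/N')=1$ on this spectrum. One fixed $\beta$ serves for all $j'<j$. Another, vanishing near $0$, serves for all $j'\ge j$.

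The function $\hat\kappa(\rho\,\cdot)\beta$ and each of its derivatives are $O(\rho_*)$. For $\rho<1$ this follows from $\hat\kappa(0)=0$, and for $\rho\ge1$ from the decay of $\hat\kappa$. So $D$ acts on $\psi_\eta\bar g_a$ by convolution with a kernel bounded by $O(\rho_*N'^2\langle N'x\rangle^{-7})$. Using (3), $\sum_a|g_a|\lesssim1$ and $\|A\|\lesssim N'$, we obtain
$$\sum_a|D(\psi_\eta\bar g_a)(x)|\lesssim\rho_*V^{1/2}\langle A(x-x_\eta)\rangle^{-4}.$$

*Summing over the traces.* Completing the square gives $|Ay|^2=(Vy_1/B)^2+B^2(y_2-\gamma_0y_1)^2$ for some real $\gamma_0$. Hence
$$\int_{\mathbb R}\langle Ay\rangle^{-4}dy_2\lesssim B^{-1}\langle Vy_1/B\rangle^{-3}.$$
Insert this into (13), and apply (14) to intervals of length $B/V$. The result is
$$\sum_a\operatorname{Av}|U_{a,b}\psi_\eta|\lesssim\rho_*\log N\,\Big(V^{-1/2}+\frac{V^{1/2}}{mB}\Big). \tag{15}$$

By (4), $B\gtrsim L'$. By (3), $|\xi_2|\lesssim B$ on the spectrum of $\psi_\eta$, so the left side of (15) vanishes unless $B\gtrsim|b|$. Finally, $L'/L\asymp\rho^{\alpha/2}$ and $0<\alpha<2$ give
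$$\rho_*V^{-1/2}\lesssim Q/N,\qquad\rho_*V^{1/2}/L'\lesssim Q,\qquad\rho_*V^{1/2}\lesssim QL .$$
Substituting these bounds in (15) proves the lemma. ∎

### 9.3 The texture cluster

**Proposition 9.3.** *Let $m\ge N^\epsilon$. With high probability, the following holds for every $S\subset\{n\in\mathbb Z^2:N/32\le|n|_\infty\le N\}$ with $k(S)\le9N^{-\epsilon}m$. All pairs with $u=v$ on $\Omega$ satisfy*
$$\|v\|_{G,\mathbb Z^2\times S}\lesssim N^{-\epsilon/4}\|v\|_G+N^{\epsilon/2}Q\Big(\frac{|S|}N+\frac{K(S)}m\Big)\|u\|_\Psi .$$

*Proof.* For $z=(z_n)_{|n|\le N^2}$, let $P_z(t)=\sum_nz_ne(nt)$, and put $d=2N^2+1$. We use the restricted isometry theorem [8, Theorem 12.31]. It says that if $m\ge Cs\log^4d$, with an absolute constant $C$, then with probability at least $1-d^{-\log^3d}$,
$$\tfrac12\|z\|_2^2\le\operatorname{Av}|P_z|^2\le\tfrac32\|z\|_2^2\qquad\text{for all }s\text{-sparse }z .$$
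Take $s=\lceil N^{-\epsilon/2}m\rceil$. We work on this event and on that of Lemma 9.2.

*One row.* Split an arbitrary $z$ into blocks $z^{(0)},z^{(1)},\dots$ of $s$ entries, in order of decreasing modulus. Then $\sum_{i\ge1}\|z^{(i)}\|_2\le s^{-1/2}\|z\|_1$, and so
$$\|z^{(0)}\|_2\le2(\operatorname{Av}|P_z|^2)^{1/2}+2s^{-1/2}\|z\|_1 .$$
Also $\operatorname{Av}|P_z|^2\le\|z\|_1\operatorname{Av}|P_z|$.

Put $\gamma=N^{-\epsilon/4}$. Let $E$ be an index set with $|E|\le9N^{-\epsilon}m$, so that $|E|\le9\gamma^2s\le s$. Cauchy–Schwarz and the arithmetic–geometric mean inequality give
$$\|z_E\|_1\le\sqrt{|E|}\,\|z^{(0)}\|_2\le7\gamma\|z\|_1+\gamma^{-1}|E|\operatorname{Av}|P_z| . \tag{16}$$

*All rows.* Fix $a$ and $b$, and put
$$S_b=\{n_1:(n_1,b)\in S\},\qquad Y_{a,b}=\sum_{n_1\in\mathbb Z}|\langle v,g_{a,(n_1,b)}\rangle| .$$
Apply (16) with $E=S_b$ and $z_{n_1}=\hat\kappa(n/N)\langle v,g_{a,n}\rangle$, where $n=(n_1,b)$.

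Then $\|z\|_1\lesssim Y_{a,b}$. The decay of $\hat\kappa$ gives $|P_z-U_{a,b}v|\lesssim N^{-2}Y_{a,b}$, and $\gamma^{-1}|S_b|N^{-2}\lesssim\gamma$. Moreover, $|\hat\kappa(n/N)|\ge1$ on $S$, and $U_{a,b}v=U_{a,b}u$ at every $\tau_\nu$. Therefore
$$\sum_{n_1\in S_b}|\langle v,g_{a,(n_1,b)}\rangle|\lesssim\gamma Y_{a,b}+\gamma^{-1}|S_b|\operatorname{Av}|U_{a,b}u| .$$
Sum over $a$ using Lemma 9.2, and then over $b$. Since $\gamma^{-1}\log N\lesssim N^{\epsilon/2}$, the claim follows. ∎

## 10. Proofs of the main results

**Proof of Theorem 6.1.** Take $\Lambda_1=\Lambda(N^{\epsilon/10})$ and $\Lambda_2=\mathbb Z^2\times I^\pm$. We have
$$k(I^\pm)\le9k(I),\qquad|I^\pm|\le9|I|,\qquad K(I^\pm)\le18K(I).$$
Under (6), Propositions 9.1 and 9.3 apply with $S=I^\pm$, on events that do not depend on $I$ or $\lambda$. For $u=v$ on $\Omega$ they give
$$\|u\|_{\Psi,\Lambda_1}+\lambda\|v\|_{G,\Lambda_2}\lesssim\big(N^{-\epsilon/10}+N^{-\epsilon/2}\big)\|u\|_\Psi+\big(N^{-4\epsilon/5}+N^{-\epsilon/4}\big)\lambda\|v\|_G .$$
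So (1) holds for large $j$.

The texture has no coefficients outside $\Lambda_2$, and $\|\mathcal C\|_{\Psi,\Lambda_1^c}=O(N^{-\infty})$ by Lemma 8.2(c). Lemma 3.1 bounds $J_\lambda$ of the error by $O(N^{-\infty})$. Since $\lambda\ge1/N$, both $L^2$ errors are $O(N^{-\infty})$. ∎

**Proof of Theorem 6.2.** (a) By Lemma 8.2(b) and (c), for a large constant $R$ the set $\Lambda(R)$ carries at least $7/8$ of $\|\mathcal C\|_\Psi\asymp1/Q$. It has $O(L)$ elements.

If $\lambda Q\le c$, use the pair $(0,\mathcal C)$, whose cost is $O(\lambda)$. If $m\le cL$, use $(u,0)$ with $u$ from Lemma 8.2(d), whose cost is $O(m/(QL))$. For small $c$, the cost is at most $\frac12\|\mathcal C\|_\Psi$ in either case. Lemma 3.2(a) gives
$$\|\mathcal C^\star-\mathcal C\|_2\gtrsim\frac1{Q\sqrt L}=N^{-1/2}\asymp\|\mathcal C\|_2 .$$

(b) Take $t$ from Lemma 8.3(b), and let $\mathcal T=z\mathcal T_t$ with $z\ne0$. The pair $(\chi\mathcal T,0)$ sums to $\mathcal T$ on $\Omega$ and costs $O(|z|m/(Qkr))$. If $m\le c\lambda Qkr$ with $c$ small, this is at most $\frac\lambda2\|\mathcal T\|_G$. Lemmas 3.2(b) and 8.3(a) give
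$$\|\mathcal T^\star-\mathcal T\|_2\gtrsim|z|(kr)^{-1/2}\gtrsim\|\mathcal T\|_2 .\qquad∎$$

**Proof of Theorem 6.3.** *Simultaneous recovery.* If $m\ge N^\epsilon kL$, then (6) holds for $\lambda_0$ with $\epsilon/3$ in place of $\epsilon$, because $K(I)\le|I|\le kL\le N^{1-\epsilon}$. So Theorem 6.1 gives success.

*Complete data.* Taking $m=N$ in this argument shows that some mask satisfies (1) for $\lambda_0$ and all index sets in the class. Hence (1) also holds for $\Omega=\mathbb R^2$, and Lemma 3.1 gives success.

*Simultaneous failure.* Let $c_0$ be the constant of Theorem 6.2, and take the texture from its part (b) with $r=L$. Suppose $m\le c_0^2kL$. Every $\lambda>0$ satisfies either $\lambda Q\le c_0$ or $m\le c_0\lambda QkL$. So for every weight, one of the two components has relative error at least $c_0$.

*One component.* Success of (Inp$_\Psi$) follows from Proposition 9.1 with $v=0$, together with Lemmas 3.1 and 8.2(c). Exact recovery by (Inp$_G$) follows from Proposition 9.3 with $u=0$ and $S=I^\pm$, together with Lemma 3.1.

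For failure, apply the one-frame form of Lemma 3.2 as in the proof of Theorem 6.2. For the cartoon, use the imitation from Lemma 8.2(d). For the texture, use $\chi\mathcal T_t$, whose Gabor norm is $O(m/k)$ by Lemma 8.3(b).

*The sequential method.* Let $m\ge N^\epsilon k$ and $\delta=\min\{\epsilon,\alpha\}/4$. Put
$$S=I^\pm\cup\{n\in\mathbb Z^2:|n_1|\le N^\delta+1,\ N/32\le|n_2|\le N\}.$$
Then $k(S)\le9k+2N^\delta+3\le9N^{-\epsilon/2}m$. By Lemma 8.2(a), the Gabor coefficients of $f=\mathcal C+\mathcal T$ outside $\mathbb Z^2\times S$ have $\ell_1$ norm $O(N^{-\infty})$.

Apply Proposition 9.3 with $\epsilon/2$ and $u=0$, and then Lemma 3.1. Every output $f^\circ$ of (Inp$_G$) satisfies $\|f^\circ-f\|_G=O(N^{-\infty})$. Now write
$$f^\circ=\mathcal C+(\mathcal T+f^\circ-f).$$
Inequality (1) holds for $\Omega=\mathbb R^2$ and $\lambda_0$, and both summands have tails $O(N^{-\infty})$ outside their clusters. Since $1/N\le\lambda_0\le N$, Lemma 3.1 shows that the second step recovers $\mathcal C$ and $\mathcal T$ up to $O(N^{-\infty})$. ∎

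**Proof of Corollary 6.4.** Note that $L+Q\min\{L,Q\}\asymp2^{\mu j}$.

Suppose (7) holds. By (5), for $B\ge L$ the set $I$ has $O(QB/L)$ points with $|n_2|\le B$. Summing over dyadic $B$ gives $K(I)\lesssim Q\log N$. Also $k(I)$, $K(I)$ and $|I|$ are at most $L$. Thus
$$L+k(I)+QK(I)\lesssim2^{\mu j}\log N .$$
Since $\epsilon<(2-\alpha)/3$, we have $Q\ge N^{\epsilon/2}$ and $Q|I|\le N/Q\le N^{1-\epsilon/2}$. For $m\ge N^\epsilon2^{\mu j}$, Theorem 6.1 with $\lambda=1$ and $\epsilon/2$ gives success.

For failure, take $k=1$ and $r=\lfloor\min\{L/9,N^{-\epsilon/4}Q\}\rfloor$. Every index set with at most $r$ points satisfies (7), and
$$\max\{L,Qr\}\gtrsim N^{-\epsilon/4}2^{\mu j}.$$
So $m\le N^{-\epsilon}2^{\mu j}$ implies $m\le cL$ or $m\le cQr$ for large $j$. Apply Theorem 6.2, with the texture scaled so that $\|\mathcal T\|_2=\|\mathcal C\|_2$. ∎

## References

[1] C. Boyer, J. Bigot, P. Weiss, Compressed sensing with structured sparsity and structured acquisition, *Appl. Comput. Harmon. Anal.* 46 (2019).

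[2] E. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, *IEEE Trans. Inform. Theory* 52 (2006).

[3] V. T. Do, Multi-component separation, inpainting and denoising with recovery guarantees, arXiv:2202.02806.

[4] V. T. Do, R. Levie, G. Kutyniok, Analysis of simultaneous inpainting and geometric separation based on sparse decomposition, arXiv:2009.09398.

[5] D. Donoho, G. Kutyniok, Microlocal analysis of the geometric separation problem, *Comm. Pure Appl. Math.* 66 (2013).

[6] D. Donoho, P. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* 49 (1989).

[7] M. Elad, J.-L. Starck, P. Querre, D. Donoho, Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA), *Appl. Comput. Harmon. Anal.* 19 (2005).

[8] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

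[9] M. Genzel, G. Kutyniok, Asymptotic analysis of inpainting via universal shearlet systems, *SIAM J. Imaging Sci.* 7 (2014); arXiv:1405.3747.

[10] F. Herrmann, G. Hennenfent, Non-parametric seismic data recovery with curvelet frames, *Geophys. J. Int.* 173 (2008).

[11] E. King, G. Kutyniok, X. Zhuang, Analysis of inpainting via clustered sparsity and microlocal analysis, *J. Math. Imaging Vision* 48 (2014).

[12] E. King, J. Murphy, A theoretical guarantee for data completion via geometric separation, arXiv:1705.10745.

[13] G. Kutyniok, Clustered sparsity and separation of cartoon and texture, *SIAM J. Imaging Sci.* 6 (2013).

[14] M. McCoy, J. Tropp, The achievable performance of convex demixing, arXiv:1309.7478.

[15] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, *IEEE Trans. Inform. Theory* 61 (2015).

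[16] H. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* 8 (1970).

[17] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* 61 (2008).
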